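# Uncomputable sharp bounds on the eigenvalues of rational matrices of unrestricted size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best possible bounds on the moduli of the eigenvalues of $T(z)=-B_0+zI+\sum_{i=1}^m B_i/(z-\alpha_i)$ that follow from the poles and from bounds on the singular values of the $n\times n$ matrices $B_i$. The size $n$ is unrestricted, and the number of poles is part of the input. The best upper bound on the spectral radius is attained by scalars and is computable. Using the theorem $\mathrm{MIP}^*=\mathrm{RE}$, we prove the following. (1) For unitary coefficients, it is undecidable from the poles and a number $R$ whether the spectral radius can be at most $R$, and the best lower bound on the spectral radius is not computable. (2) For unitary coefficients, the best upper bound on the $kn$-th largest modulus is not computable from the poles and $k$. (3) When upper and lower bounds on the singular values are given, together with a rational $\theta$, no algorithm approximates the best upper bound on the $\lceil\theta n\rceil$-th largest modulus within any constant factor.

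## 1 Introduction

A rational matrix has rational functions of a complex variable as its entries, and its eigenvalues are the points where it is defined and singular. We consider rational matrices of the form

$$T(z)=-B_0+zI+\frac{B_1}{z-\alpha_1}+\dots+\frac{B_m}{z-\alpha_m},\tag{1.1}$$

with $n\times n$ complex coefficients and distinct poles. They appear when a nonlinear eigenvalue problem is replaced by a rational approximation [3], and estimates of their eigenvalues are used to start iterative methods. Basavaraju, Hadimani and Jayaraman [1] bound the moduli of these eigenvalues by means of the Bauer–Fike theorem, Rouché's theorem and the numerical radius (see also [2]). They compare the bounds for unitary coefficients, and find that in general no method wins on every example. Matrix polynomials have a large literature of the same kind [4]. Theorems of Pellet type [5, 6], recently extended to analytic matrix functions [7], count the eigenvalues in a disc and so bound the intermediate moduli as well. Many of these results use the coefficients only through their norms and the norms of their inverses, and hold for every $n$.

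The question behind such comparisons is to find the best bound that this information allows. For the largest modulus the answer is elementary (Theorem 2.2). We show that the next cases have no algorithmic answer.

- Let all the $B_i$ be unitary, so that the only data are the poles. Then neither the best lower bound on the largest modulus nor the best upper bound on the $kn$-th largest modulus, with $k$ given, can be computed (Theorem 2.11).
- Let the singular values of each $B_i$ lie in a given interval. Then the best upper bound on the $\lceil\theta n\rceil$-th largest modulus cannot be approximated within any factor, even one that depends computably on the poles and on $\theta$ (Theorems 2.13 and 3.1).

In both statements the bound must hold for all $n$, and $m$ is not fixed.

The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [8] on nonlocal games. Other undecidable problems about matrices of all sizes concern first-order sentences [9] and trace polynomials [10]. It is also undecidable whether the joint spectral radius of given matrices is at most one [11], although that quantity can be approximated. We know of no earlier result of this kind for eigenvalue bounds. The difficulty is that our data contain no matrices and no relations between the coefficients: each $B_i$ occurs once in (1.1), with a prescribed weight. A computation must therefore be encoded in the positions of the poles.

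We write $\|\cdot\|$ for the spectral norm, and call $X$ a contraction if $\|X\|\le1$. For an $n\times n$ matrix $X$ we put $\tau(X)=\frac1n\operatorname{tr}X$, $\|X\|_\tau=\tau(X^*X)^{1/2}$, $|X|=(X^*X)^{1/2}$ and $\operatorname{Re}X=(X+X^*)/2$. A complex number is called rational if its real and imaginary parts are rational. To compute a real number means to approximate it to any requested accuracy.

Section 2.1 contains the definitions, and Section 2.2 treats the largest modulus. Section 2.3 encodes the halting problem in a function of two unitary matrices, and Section 2.4 turns this function into a sum over eigenvalues. The two main theorems are proved in Sections 2.5 and 2.6. Section 3 compares the bounds that an algorithm can produce with the optimal ones, and Section 4 gives examples.

## 2 Main results

### 2.1 Rational matrices

As in [1], we associate with (1.1) the block matrix

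$$C_T=\begin{bmatrix}\alpha_1I&&&-I\\&\ddots&&\vdots\\&&\alpha_mI&-I\\B_1&\cdots&B_m&B_0\end{bmatrix},\qquad \det(zI-C_T)=\det T(z)\prod_{i=1}^m(z-\alpha_i)^n.$$

From now on, the eigenvalues of $T$ are those of $C_T$, counted with multiplicity and ordered so that $|\lambda_1|\ge\dots\ge|\lambda_{(m+1)n}|$. Letting $z\to\alpha_i$ gives

$$\prod_j(\alpha_i-\lambda_j)=\det B_i\prod_{k\ne i}(\alpha_i-\alpha_k)^n.\tag{2.1}$$

Thus our convention differs from the usual one only in counting $\alpha_i$ as an eigenvalue when $B_i$ is singular.

A *data set* $\mathcal D$ consists of distinct rational poles $\alpha_1,\dots,\alpha_m$ and rational numbers $0\le b_i^-\le b_i^+$ for $0\le i\le m$. Let $\mathcal T(\mathcal D)$ be the set of all $T$, of all sizes, with these poles and with the singular values of $B_i$ in $[b_i^-,b_i^+]$. The data are *unitary* if every interval is $\{1\}$, and *contractive* if every interval is $[0,1]$. For $0<\theta\le m+1$, the best bounds are

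$$\rho^+(\mathcal D)=\sup|\lambda_1|,\qquad\rho^-(\mathcal D)=\inf|\lambda_1|,\qquad R_\theta(\mathcal D)=\sup|\lambda_{\lceil\theta n\rceil}|,$$

where $T$ ranges over $\mathcal T(\mathcal D)$ and $n$ is its size.

We count eigenvalues by the following form of Rouché's theorem.

**Fact 2.1.** Let $G$ be an $n\times n$ matrix function, holomorphic near a closed disc $D$ except for at most simple poles at $\nu$ listed interior points $\alpha$. Its eigenvalues in $D$ are the zeros of $\det G(z)\prod_\alpha(z-\alpha)^n$. If $\|G-I\|<1$ on $\partial D$, there are exactly $\nu n$ of them, because $\det G=\exp\operatorname{tr}\log G$ has winding number zero. If instead $0\notin\partial D$ and $\|G(z)/z-I\|<1$ on $\partial D$, there are $\nu n$ when $0\notin D$ and $(\nu+1)n$ when $0\in D$.

### 2.2 Bounds on the largest eigenvalue using scalar rational functions

For $z$ not a pole, put $l_{-1}^\pm=|z|$, $l_0^\pm=b_0^\pm$ and $l_i^\pm=b_i^\pm/|z-\alpha_i|$ for $1\le i\le m$. The following elementary result is included for contrast.

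**Theorem 2.2.** *A point $z$ that is not a pole is an eigenvalue of some $T\in\mathcal T(\mathcal D)$ if and only if*

$$l_i^-\le\sum_{j\ne i}l_j^+\qquad(-1\le i\le m).$$

*Every eigenvalue of a member of $\mathcal T(\mathcal D)$ is an eigenvalue of a member of size one. In particular, $\rho^+(\mathcal D)$ is computable, and $R_\theta(\mathcal D)=\rho^+(\mathcal D)$ for $\theta\le1$.*

*Proof.* Let $T(z)v=0$ with $\|v\|=1$. The vectors $zv$, $-B_0v$ and $B_iv/(z-\alpha_i)$ have sum zero and lengths in $[l_i^-,l_i^+]$. This gives the inequalities.

Conversely, assume the inequalities and start with the lengths $l_i^+$. If one exceeds the sum of the others, replace it by that sum, which lies in its interval. There is now a closed plane polygon with these side lengths. Rotate it so that its first side is $z$. The other sides define scalar coefficients with $T(z)=0$.

By (2.1), a pole $\alpha_i$ can be an eigenvalue exactly when $b_i^-=0$, and then it is one for $n=1$. The union of the spectra is therefore a compact semialgebraic set, and its largest modulus is computable by Tarski's theorem [12]. ∎

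### 2.3 Encoding the halting problem using two unitary matrices

Fix a Turing machine $\mathcal M$. An object is *effective* if it is computed from $\mathcal M$ by an algorithm that always terminates. Constants in $O(\cdot)$ are effective and may depend on quantities already fixed. They never depend on the matrices or on their size. The same applies to the words "large enough" and "small enough".

A real function $\Phi$ of matrices of all sizes *detects halting* if there are effective rationals $t_0<t_1$ such that

- $\Phi\le t_0$ everywhere if $\mathcal M$ does not halt, and
- $\Phi\ge t_1$ somewhere if $\mathcal M$ halts.

This property survives any uniform perturbation of size at most $(t_1-t_0)/3$.

Given a partition of $\{1,\dots,N\}$ into nonempty classes $\mathcal I_1,\dots,\mathcal I_q$, a *measurement family* is a list of positive semidefinite matrices $A_1,\dots,A_N$ with $\sum_{a\in\mathcal I_x}A_a=I$ for every $x$.

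**Theorem 2.3** ([8]). *There are an effective partition and effective rationals $c_{ab}\ge0$ with the following properties.*

1. *If $\mathcal M$ halts, some measurement family satisfies $\sum c_{ab}\tau(A_aA_b)\ge3/4$.*
2. *If $\mathcal M$ does not halt, then $\sum c_{ab}\tau(A_aKA_bK)\le\frac12\tau(K^2)$ for every measurement family and every $K\succeq0$ of the same size.*

In [8] this is stated for a nonlocal game. The game has a perfect finite-dimensional synchronous strategy if $\mathcal M$ halts, and entangled value at most $1/2$ otherwise. Our indices are its pairs (question, answer), and $c_{ab}$ is the probability of the two questions multiplied by the winning predicate. A finite-dimensional synchronous strategy comes from a trace on a finite-dimensional $C^*$-algebra [13, Theorem 5.5]. Such a trace is a limit of normalized traces of representations, which gives (1). Statement (2) is the bound for the strategy with state proportional to $\operatorname{vec}K$ and measurements $A_a$ and $A_b^{\mathsf T}$.

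The next lemma uses the description of strategies by Gram matrices of positive semidefinite matrices, as in [14].

**Lemma 2.4.** *Let $P_1,\dots,P_N$ range over orthogonal projections with sum $I$, and let $0\preceq E\preceq I$. There are effective rationals $d_{ab}$ such that $\Phi_1=\sum d_{ab}\tau(P_aEP_bE)$ detects halting.*

*Proof.* Put $E_a=E^{1/2}P_aE^{1/2}$, $F_x=\sum_{a\in\mathcal I_x}E_a$ and $K=\frac1q\sum_xF_x$. Define

$$\sigma=\sum_x\|F_x-K\|_\tau^2,\qquad\Phi_1=\sum c_{ab}\tau(E_aE_b)-\tfrac12\tau(K^2)-\Gamma\sigma.$$

This has the required form, because $\tau(E_aE_b)=\tau(P_aEP_bE)$. We take $t_1=1/(4Nq^2)$, $t_0=t_1/2$, $c=1+\sum c_{ab}$ and $\Gamma=(4c)^4/t_0^3$.

Suppose $\mathcal M$ halts, and take the family of Theorem 2.3(1), of size $n$. The map $Jv=q^{-1/2}(A_a^{1/2}v)_a$ is an isometry from $\mathbb C^n$ into $(\mathbb C^n)^N$. Let $E=JJ^*$ and let the $P_a$ be the coordinate projections. Then $E_a=JA_aJ^*/q$ and $F_x=K=E/q$, so $\Phi_1\ge t_1$.

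Suppose $\mathcal M$ does not halt. We can write $E_a=F_x^{1/2}A_aF_x^{1/2}$ for $a\in\mathcal I_x$, with $(A_a)$ a measurement family. Indeed, invert $F_x$ on its range, and add the projection onto its kernel to one of the $A_a$. The Powers–Størmer inequality [15] gives

$$\|F_x^{1/2}-K^{1/2}\|_\tau^2\le\tau(|F_x-K|)\le\sigma^{1/2}.$$

All these matrices are contractions. Replacing the four square roots by $K^{1/2}$, one at a time, shows that $\tau(E_aE_b)\le\tau(A_aKA_bK)+4\sigma^{1/4}$. Hence $\Phi_1\le4c\sigma^{1/4}-\Gamma\sigma$. This is at most $t_0$ when $\sigma^{1/4}\le t_0/(4c)$, and at most $0$ otherwise. ∎

We now remove all products of different matrices.

**Lemma 2.5.** *There is an effective finite list of rationals $c_l\in\mathbb R$, $p_l\in\mathbb C$ and $w_l>0$ such that*

$$\Phi_2(U,V)=\sum_lc_l\,\tau\big(\exp\operatorname{Re}(p_lU+w_lV)\big),$$

*as a function of two unitary matrices, detects halting.*

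*Proof.* Put $E=(I+\operatorname{Re}V)/2$. Every $E$ with $0\preceq E\preceq I$ has this form. Let

$$e(p,w)=\tau\big(\exp(H+wE)\big),\qquad H=\operatorname{Re}(pU).$$

Duhamel's formula gives

$$\partial_w^2e(p,0)=\int_0^1\tau\big(e^{sH}Ee^{(1-s)H}E\big)\,ds.\tag{2.2}$$

Suppose first that $U^N=I$, so that $U=\sum\omega^aP_a$ with $\omega=e^{2\pi\mathrm i/N}$. Then (2.2) equals $\sum_{a,b}k_{ab}(p)\tau(P_aEP_bE)$, where

$$k_{ab}(p)=k_{ba}(p)=\int_0^1\exp\operatorname{Re}\big(p(s\omega^a+(1-s)\omega^b)\big)\,ds.$$

This is the Laplace transform of the uniform probability measure on the chord $[\omega^a,\omega^b]$, which is a point mass if $a=b$. For $a\le b$ these measures are mutually singular. The functions $k_{ab}$, $a\le b$, are therefore linearly independent.

A search now finds $N(N+1)/2$ rational points $p_l$ at which the matrix $(k_{ab}(p_l))$ is nonsingular. Solve $\sum_lx_lk_{ab}(p_l)=(d_{ab}+d_{ba})/2$, and define

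$$\Phi'(U,V)=\sum_lx_l\,\partial_w^2e(p_l,0)$$

for all unitary $U$ and $V$. Then $\Phi'=\Phi_1$ whenever $U^N=I$.

For general $U$, move each eigenvalue to a nearest $N$-th root of unity. The resulting matrix $U'$ satisfies $\|U-U'\|_\tau\le y$, where $y=\|U^N-I\|_\tau$. By (2.2), $|\Phi'(U,V)-\Phi'(U',V)|\le Cy$ with $C$ effective. Since $Cy-\Gamma y^2\le C^2/(4\Gamma)$, the function $\Phi'-\Gamma y^2$ detects halting when $\Gamma$ is large enough.

We have $y^2=2e(0,0)-2\operatorname{Re}\tau(U^N)$ and $\tau(U^N)=(2\partial_p)^Ne(0,0)$, where $\partial_p$ is the Wirtinger derivative. Thus $\Phi'-\Gamma y^2$ is a real linear combination of partial derivatives of $e$, in the variables $\operatorname{Re}p$, $\operatorname{Im}p$ and $w$, at finitely many points $(p,0)$.

The exponential series bounds every such derivative, of any order, by $\exp(|p|+|w|)$. Forward differences with rational step $h>0$, based at $(p,h)$, therefore approximate these derivatives with error $O(h)$. Finally, $e(p,w)=\exp(w/2)\,\tau(\exp\operatorname{Re}(pU+wV/2))$. Take $h$ small enough and round the coefficients. ∎

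### 2.4 Passing to eigenvalues using Weyl's inequalities

We need two classical results on eigenvalues and singular values.

**Theorem 2.6** (Weyl [16], Horn [17]).

1. *Let a matrix have eigenvalues $\mu_j$ and singular values $s_j\le r$. If $f$ is continuous on $[0,r]$ and $f(e^x)$ is convex and nondecreasing, then $\sum f(|\mu_j|)\le\sum f(s_j)$.*
2. *If $s_1,\dots,s_n>0$ and $|\mu|^n=s_1\cdots s_n$, there is a lower triangular matrix with these singular values and all diagonal entries equal to $\mu$.*

**Lemma 2.7.** *Let $\|S^{-1}\|\le r$ and $f(\xi)=A\xi+c\xi^k$, where $c$ is real, $k$ is a positive integer and $A\ge|c|k^2r^{k-1}$. Then*

$$\max_{\|W\|\le1}\operatorname{Re}\tau\big(f(S^{-1}W)\big)=\tau\big(f(|S|^{-1})\big).$$

*Proof.* The inequality $1-\cos k\varphi\le k^2(1-\cos\varphi)$ gives $\operatorname{Re}f(\xi)\le f(|\xi|)$ for $|\xi|\le r$. The first two derivatives of $f(e^x)$ are nonnegative for $e^x\le r$. Each singular value of $S^{-1}W$ is at most the corresponding one of $S^{-1}$. Theorem 2.6(1) now gives the upper bound. Equality holds when $S=W|S|$ is the polar decomposition. ∎

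This lets us replace $\Phi_2$ by the real part of a holomorphic function.

**Lemma 2.8.** *There are effective polynomials $f_0,\dots,f_s$ with rational coefficients, an effective rational $\epsilon_0>0$, and effective distinct nonzero rationals $\epsilon_1,\dots,\epsilon_s\in\mathbb C$, with $\epsilon_0+|\epsilon_l|<1/10$ for $l\ge1$, such that*

$$\Phi_3=\operatorname{Re}\tau(f_0(V))+\sum_{l=1}^s\operatorname{Re}\tau\Big(f_l\big((I-\epsilon_0V-\epsilon_lU)^{-1}W_l\big)\Big),$$

*as a function of contractions $V,U,W_1,\dots,W_s$, detects halting.*

*Proof.* Let $K$ be a large integer such that every $w_lK$ is an integer, and put $\epsilon_0=1/K$. Consider one term of $\Phi_2$, with parameters $c,p,w$. Put $k=wK$, $\ell=1+|p|/w$ and

$$L_j=V+\mathrm i^j(p/w)U,\qquad S_j=I-L_j/K\qquad(j=0,1,2,3).$$

Then $\|S_j^{-1}\|\le e^{2\ell/K}$. Fix a rational $\Gamma\ge|c|w^2e^{2\ell w}$, independent of $K$. Attach the polynomial $\Gamma K^2\xi+c\xi^k$ to $S_0$ and the polynomial $\Gamma K^2\xi$ to each of $S_1,S_2,S_3$. This defines four terms of $\Phi_3$. By Lemma 2.7, their maximum over the four matrices $W$ is

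$$c\,\tau(|S_0|^{-k})+\Gamma K^2\sum_{j=0}^3\tau(|S_j|^{-1}).\tag{2.3}$$

Since $S_j^*S_j=I-2\operatorname{Re}L_j/K+L_j^*L_j/K^2$, the first term of (2.3) is $c\,\tau(\exp\operatorname{Re}(pU+wV))+O(1/K)$. The binomial series gives

$$\tau(|S_j|^{-1})=1+\frac{\operatorname{Re}\tau(L_j)}K+\frac{3\operatorname{Re}\tau(L_j^2)+\tau(L_j^*L_j)}{4K^2}+O(K^{-3}).$$

If $U$ and $V$ are unitary, the dependence of the displayed terms on $U$ cancels in the sum over $j$. The second term of (2.3) is then $\operatorname{Re}\tau(g(V))+O(1/K)$, where

$$g(\xi)=\Gamma\big(4K^2+4K\xi+3\xi^2+1+|p/w|^2\big).$$

Let $-f_0$ be the sum of these polynomials $g$ over all terms of $\Phi_2$. For unitary $U$ and $V$ we obtain $\max_W\Phi_3=\Phi_2+O(1/K)$.

For each size, the maximum of $\Phi_3$ over contractions is attained with $U$ and $V$ unitary. To see this, write each as $X\operatorname{diag}(x_i)Y$ with $X,Y$ unitary, and note that $\Phi_3$ is harmonic in every $x_i$ on the closed unit disc. Thus $\Phi_3$ detects halting when $K$ is large enough. With $K$ fixed, a small enough change of $\epsilon_1,\dots,\epsilon_s$ makes them distinct and nonzero. ∎

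We next realize $\Phi_3$ by poles placed on three scales. Given points $a_j$ and positive numbers $\beta_j$ and $\kappa$, put $D_j=\{|z-a_j|\le2\beta_j\}$ and $\Omega=D_1\cup\dots\cup D_d$. We call

$$G(z)=I-\sum_{j=1}^d\frac{C_j}{z-a_j}+\Delta(z)\tag{2.4}$$

*admissible* if $\|C_j\|\le(1+\kappa)\beta_j$, the function $\Delta$ is holomorphic near $\Omega$, and $\|\Delta\|\le\kappa$ on $\Omega$. For a function $\phi$ on $\Omega$ we write $\phi[G]=\frac1n\sum\phi(\lambda)$, summed over the eigenvalues of $G$ in $\Omega$.

**Theorem 2.9.** *There are effective rationals $a_j$, $\beta_j>0$ and $0<\kappa\le1/100$, and an effective function $\phi$, equal on each $D_j$ to the real part of a polynomial, with the following properties.*

1. *The discs $D_j$ are disjoint and lie in $|z-1|\le\kappa/100$, and $\sum\beta_j\le\kappa/100$. Every admissible $G$ has exactly $n$ eigenvalues in each $D_j$.*
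2. *If $\mathcal M$ does not halt, then $\phi[G]\le0$ for every admissible $G$.*
3. *If $\mathcal M$ halts, there are matrices $C_j$ with $\|C_j\|\le\beta_j$ such that $\phi[G]\ge1$ for every admissible choice of $\Delta$.*

*Proof.* Let $d=s+2$ and $t=\kappa^2$. Define

$$(a_1,\beta_1)=(1,t),\quad(a_2,\beta_2)=(1+t/\epsilon_0,\ t^2),\quad(a_{l+2},\beta_{l+2})=(a_2+t^2/\epsilon_l,\ t^3).$$

The geometric claims in (1) hold when $\kappa$ is small enough.

For admissible $G$, write $C_j/\beta_j=X_j+O(\kappa)$ with contractions $X_j$, taking $X_j=C_j/\beta_j$ when this is a contraction. Name these contractions $V,U,W_1,\dots,W_s$. On $\partial D_j$ put $z=a_j+\beta_j\xi$, so that $|\xi|=2$. Every other pole on the same or a finer scale contributes $O(t)$ there. Hence

$$G=S_j-X_j/\xi+O(\kappa),$$

where $S_1=I$, $S_2=I-\epsilon_0V$ and $S_{l+2}=I-\epsilon_0V-\epsilon_lU$.

We have $\|S_j-X_j/\xi-I\|\le3/5$, so $\|G-I\|\le3/4$ for small $\kappa$. Fact 2.1 gives $n$ eigenvalues $a_j+\beta_j\xi_i$ in $D_j$. For a polynomial $f$, the argument principle and integration by parts give

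$$\frac1n\sum_if(\xi_i)=f(0)-\frac1{2\pi\mathrm i}\oint_{|\xi|=2}f'(\xi)\,\tau(\log G)\,d\xi.$$

With $S_j-X_j/\xi$ in place of $G$, the right side equals $\tau(f(S_j^{-1}X_j))$. The logarithmic series is Lipschitz with constant $4$ on $\|G-I\|\le3/4$. Therefore $\frac1n\sum f(\xi_i)=\tau(f(S_j^{-1}X_j))+O(\kappa)$.

In the local coordinates $\xi$, let $\phi$ be $\operatorname{Re}f_0$ on $D_1$, zero on $D_2$, and $\operatorname{Re}f_l$ on $D_{l+2}$. Then $\phi[G]=\Phi_3+O(\kappa)$, uniformly in $\Delta$. Take $\kappa$ small enough. There are always $dn$ eigenvalues in $\Omega$, so an affine change of $\phi$ moves the two thresholds to $0$ and $1$. ∎

These objects are now fixed. Put $D_0=\{|z|\le1/4\}$ and let $\phi=0$ on $D_0$. The next lemma allows $\phi[G]$ to be read from determinants at distant points.

**Lemma 2.10.** *Given a rational $R_0\ge3$, one can compute distinct rational points $\zeta_1,\dots,\zeta_M$ on $|z|=R_0$ and real rationals $h_0,\dots,h_M$ with the following property. Put*

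$$\psi(z)=-\sum_{k=1}^Mh_k\log|\zeta_k-z|,\qquad p(z)=\prod_{k=1}^M\Big(1-\frac z{\zeta_k}\Big),\qquad g_k=\frac1{|\zeta_kp'(\zeta_k)|}.$$

*Then $\sum g_k<2$, and $|\phi-h_0-\psi|<1/(10(d+1))$ on $\Omega\cup D_0$. One may require in addition either that $h_1,\dots,h_M>0$, or that $h_1+\dots+h_M=0$.*

*Proof.* The discs are disjoint, so Runge's theorem approximates $\phi$ uniformly by the real part of a single polynomial $\sum u_jz^j$. Put $h(\zeta)=2\operatorname{Re}\sum_{j\ge1}ju_j\zeta^j$. For $|z|<|\zeta|=R_0$ we have

$$-\log|\zeta-z|=-\log R_0+\operatorname{Re}\sum_{j\ge1}\frac{z^j}{j\zeta^j}.$$

The mean of $-h(\zeta)\log|\zeta-z|$ over the circle is therefore $\operatorname{Re}\sum_{j\ge1}u_jz^j$. Adding a constant to $h$ changes this mean by a constant. So $h$ may be taken either positive or of mean zero.

Replace the mean by a Riemann sum at $M$ equally spaced points, with $M$ large. The weights are then positive or of sum zero, and $g_k=1/M$. Rational points are dense on the circle, so the points and weights can be made rational while keeping all the conditions. The two strict inequalities can be verified by finite computations when they hold. An exhaustive search therefore terminates. ∎

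### 2.5 Bounds when the coefficients are unitary

**Theorem 2.11.** *From $\mathcal M$ one can compute rationals $R,\varepsilon>0$, a positive integer $M$, and finite lists $\mathcal L_+$ and $\mathcal L_-$ of sets of rational poles, with the following properties.*

1. *If $\mathcal M$ halts, some $T$ with unitary coefficients and pole set in $\mathcal L_+$ has $|\lambda_1|\le R-\varepsilon$. Otherwise, every $T$ with all $\|B_i\|\le1$ and pole set in $\mathcal L_+$ has $|\lambda_1|\ge R+\varepsilon$.*
2. *If $\mathcal M$ halts, some $T$ with unitary coefficients and pole set in $\mathcal L_-$ has $|\lambda_{Mn}|\ge R+\varepsilon$. Otherwise, every $T$ with all $\|B_i\|\le1$ and pole set in $\mathcal L_-$ has $|\lambda_{Mn}|\le R-\varepsilon$.*

*Consequently, both for unitary and for contractive data, no algorithm decides from $(\mathcal D,R)$ whether some $T\in\mathcal T(\mathcal D)$ has spectral radius at most $R$. Nor does any algorithm compute $\rho^-(\mathcal D)$ from $\mathcal D$, or $R_k(\mathcal D)$ from $\mathcal D$ and an integer $k$.*

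*Proof.* Apply Lemma 2.10 with $R_0=3$ and positive weights.

*Step 1: determinant inequalities.* Consider

$$T_0(z)=zI-\sum_j\frac{C_j}{z-a_j},\qquad\|C_j\|\le\beta_j.$$

This is admissible, with $\Delta=(z-1)I$. It has $dn$ eigenvalues in $\Omega$, and by Fact 2.1 the other $n$ lie in $D_0$. The matrix $S_k=T_0(\zeta_k)$ has singular values in $[2,4]$, so $x_k=|\det S_k|^{-1/n}$ lies in $[1/4,1/2]$. Summing the estimate of Lemma 2.10 over the eigenvalues gives $|\phi[T_0]-\ell(x)|\le0.1$, where

$$\ell(x)=(d+1)h_0-\sum_{j,k}h_k\log|\zeta_k-a_j|+\sum_kh_k\log x_k.$$

The function $\ell$ increases in each variable. Choose a rational $0<\eta\le1/100$ such that $\ell$ changes by less than $0.2$ on $[1/10,1]^M$ when each variable moves by at most $5\eta$. For each $u\in\eta\mathbb Z^M\cap[1/5,1/2]^M$, compute $\ell(u)$ within $0.1$, and keep $u$ if the result is at least $1/2$. Then:

- **(a)** If $\mathcal M$ does not halt, then for every kept $u$ and every $T_0$, some $k$ has $x_k<u_k-4\eta$. Otherwise $\ell(x)>\ell(u)-0.2\ge0.2$, which contradicts Theorem 2.9(2).
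- **(b)** If $\mathcal M$ halts, there are a kept $u$ and a $T_0$ with $x_k\ge u_k+4\eta$ for all $k$. Indeed, take $T_0$ with $\ell(x)\ge0.9$ and a grid point with $u_k\in[x_k-5\eta,x_k-4\eta]$. Then $\ell(u)>0.7$, so $u$ is kept.

*Step 2: the poles.* Let $L$ be a large integer and $b=L^{-2}$, chosen so that each $\nu_j=\beta_j/b$ is an integer at least $2$. Choose $\nu_j$ distinct rational points $a_{ji}$ within distance $b$ of $a_j$. For a kept $u$ and a sign $\sigma=\pm1$, put $\zeta_k'=\zeta_k(1+\sigma bu_k/3)$, so that $|\zeta_k'|=3+\sigma bu_k$. Consider

$$T(z)=zI-\frac{X_0}L-\sum_{j,i}\frac{bX_{ji}}{z-a_{ji}}-\sum_k\frac{bW_k}{z-\zeta_k'},$$

where $X_0$, $X_{ji}$ and $W_k$ are contractions.

The rational matrix $LT(z/L)$ has the form (1.1), and its coefficients are these contractions up to sign. Its poles and eigenvalues are those of $T$ multiplied by $L$. Let $\mathcal L_\sigma$ consist of its pole sets as $u$ varies, and put $R=3L$ and $\varepsilon=\eta/L$. It suffices to study $T$, with threshold $3$ and gap $\eta b$.

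Form $T_0$ with $C_j=b\sum_iX_{ji}$. If $|z|\ge2$ and $|z-\zeta_k'|\ge1/L$ for all $k$, then $T=T_0+O(1/L)$, and so $\|T(z)/z-I\|<1$. By Fact 2.1, each disc $|z-\zeta_k'|<1/L$ contains exactly $n$ eigenvalues. All other eigenvalues have modulus less than $2$.

In the $k$-th disc write $z=\zeta_k'+b\xi$, with $|\xi|\le L$. Then

$$\xi T=\xi\big(S_k+O(1/L)\big)-W_k.\tag{2.5}$$

In particular, the zeros $\xi_1,\dots,\xi_n$ of $\det(\xi T)$ satisfy $|\xi_i|\le1$.

*Step 3: $\mathcal M$ does not halt.* The function $g(\xi)=\det(\xi T)/\prod(\xi-\xi_i)$ is holomorphic and has no zeros in $|\xi|\le L$. On the boundary, (2.5) gives $|g|^{-1/n}=x_k+O(1/L)$. By the maximum principle, $|g(0)|^{-1/n}\le x_k+O(1/L)$. Since $|g(0)|\prod|\xi_i|=|\det W_k|\le1$, it follows that

$$\min_i|\xi_i|\le x_k+O(1/L).$$

Take $k$ as in (a). For $L$ large enough, some $|\xi_i|\le u_k-3\eta$. The corresponding eigenvalue satisfies $\sigma(|\lambda|-3)\ge3\eta b$. If $\sigma=1$, this gives $|\lambda_1|\ge3+\eta b$. If $\sigma=-1$, it gives $|\lambda_{Mn}|\le3-\eta b$, because only $Mn$ eigenvalues have modulus at least $2$.

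*Step 4: $\mathcal M$ halts.* Take $u$ and $T_0$ as in (b), with $T_0$ of size $n_0$. Let $r=\lceil1/\eta\rceil$ and replace $T_0$ by $T_0\otimes I_r$. This does not change the $x_k$.

Every number in $[0,\nu_j]$ is a sum of $\nu_j$ unimodular numbers. The singular value decomposition therefore provides unitary $X_{ji}$ with $C_j=b\sum_iX_{ji}$. Put $X_0=I$.

We choose $W_k$ through blocks of size $r$, so that the perturbation estimate below does not depend on $n_0$. Sort the $rn_0$ singular values of $S_k^{-1}$ and deal them cyclically into $n_0$ groups. The groups interlace and all values lie in $[1/4,1/2]$, so the products over any two groups have ratio at most $2$. The geometric mean $y$ of each group therefore satisfies

$$y\ge2^{-1/r}x_k\ge x_k-\eta\ge u_k+3\eta.$$

By Theorem 2.6(2), each group is the list of singular values of a triangular matrix with constant diagonal $-\sigma y\zeta_k/3$. The direct sum $Y_k$ of these blocks has the same singular values as $S_k^{-1}$. Hence there is a unitary $W_k$ such that $S_k^{-1}W_k$ is unitarily similar to $Y_k$.

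The nilpotent part of each block has norm at most $1$. So $\|(\xi I-Y_k)^{-1}\|\le r\eta^{-r}$ whenever $\xi$ is at distance at least $\eta$ from all diagonal entries. By (2.5), for $L$ large enough, each $\xi_i$ lies within $\eta$ of some $-\sigma y\zeta_k/3$. All $Mn$ outer eigenvalues therefore satisfy

$$\sigma(|\lambda|-3)\le b(u_k-y)+b\eta\le-2\eta b.$$

This proves (1) and (2). Any algorithm of the kinds named in the theorem, applied to each member of the relevant list, would decide whether $\mathcal M$ halts. ∎

### 2.6 Bounds using the norms of the coefficients and of their inverses

The gap in Theorem 2.11 is very small. For general data it can be made as large as we wish. We use the joint triangularization of Khina, Livni, Hitron and Erez [18], and include a proof of the form that we need.

**Lemma 2.12** ([18]). *Let $S_1,\dots,S_M$ be invertible $n\times n$ matrices, and let $\eta>0$. There are an integer $r$ and an orthonormal basis of $\mathbb C^{nr}$ in which $S_k\otimes I_r=L_kW_k$, with $L_k$ lower triangular and $W_k$ unitary, and with the following property. For at least $(1-\eta)nr$ indices $i$, we have $(L_k)_{ii}=|\det S_k|^{1/n}$ for all $k$.*

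*Proof.* Normalize so that $H_k=S_kS_k^*$ has determinant one. We take for $L_k$ the Cholesky factor of $H_k\otimes I_r$. Its squared diagonal entries are the pivots of Gaussian elimination, and we must make most of them equal to $1$. We use induction on the number of $H_k$ different from $I$. If there are none, there is nothing to prove.

Suppose $H_1\ne I$. By Theorem 2.6(2), all pivots of $H_1$ equal $1$ in some orthonormal basis $e_1,\dots,e_n$. Let $H_k'$ be the diagonal matrix of the pivots of $H_k$ in this basis. Then $\det H_k'=1$ and $H_1'=I$, and $H_k'=I$ whenever $H_k=I$. Apply the induction hypothesis to the $H_k'$ with $\eta/2$, obtaining an integer $r'$ and a basis.

Let $f_1,\dots,f_s$ be the standard basis of $\mathbb C^s$. Let $Z_v$ be the sum of the spaces $e_i\otimes f_l\otimes\mathbb C^{r'}$ with $i+l=v$. Perform block elimination on $H_k\otimes I_{sr'}$ in the order $Z_2,Z_3,\dots$. Different values of $l$ do not interact. So the block pivot on $Z_v$ is $H_k'\otimes I_{r'}$ whenever $n+1\le v\le s+1$.

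Use the basis from the induction hypothesis in each of these spaces, and any orthonormal basis in the others. The proportion of good indices is at least $(1-\eta/2)(s-n+1)/s$, which exceeds $1-\eta$ for large $s$. ∎

**Theorem 2.13.** *From $\mathcal M$ one can compute a set of rational poles and positive rationals $\theta$, $r$ and $\Lambda_0$ with the following property. For every rational $\Lambda\ge\Lambda_0$ one can compute a finite list of data sets with these poles such that:*

1. *if $\mathcal M$ halts, then $R_\theta(\mathcal D)\ge\Lambda$ for some listed $\mathcal D$;*
2. *if $\mathcal M$ does not halt, then $R_\theta(\mathcal D)\le r$ for every listed $\mathcal D$.*

*Proof.* Apply Lemma 2.10 with $R_0=10^4/\kappa$ and $h_1+\dots+h_M=0$. The poles are $0$, the $a_j$ and the $\zeta_k$. There are thus $(d+M+2)n$ eigenvalues.

*Step 1: the data.* Put $c=\Lambda^{-M-2}\prod\zeta_k$, and note that $|c|$ is rational. Write

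$$cT(z)=c(zI-B_0)+\frac Xz+\sum_j\frac{Y_j}{z-a_j}+\sum_k\frac{Z_k}{z-\zeta_k}.\tag{2.6}$$

Cover $[g_k/2,2g_k]$ by finitely many closed intervals with rational endpoints inside $[g_k/3,3g_k]$. Take them so short that the logarithm varies by at most $1/(20(1+\sum|h_k|))$ on each. For each choice $\mathbf J=(J_1,\dots,J_M)$ of such intervals, define a data set by these conditions:

- $\|B_0\|\le(M+3)\Lambda$ and $\|Y_j\|\le(1+\kappa/10)\beta_j$;
- the singular values of $X$ lie in $[1-\kappa/10,1+\kappa/10]$;
- the singular values of $Z_k$ lie in $J_k$.

We take $\Lambda_0$ so large that $\|c(zI-B_0)\|\le\kappa/100$ for $|z|\le R_0+1$. We will increase $\Lambda_0$ finitely many more times.

Put $\Psi(T)=dh_0+\frac1n\sum\psi(\lambda)$, summed over all eigenvalues. By (2.1),

$$\frac1n\sum_\lambda\log|\zeta_k-\lambda|=\frac1n\log|\det Z_k|-\log|c|+\sum_{\alpha\ne\zeta_k}\log|\zeta_k-\alpha|,$$

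where $\alpha$ runs over the poles. The weights have sum zero, so $c$ drops out of $\Psi(T)$. We can therefore compute a rational $v(\mathbf J)$ such that $|\Psi(T)-v(\mathbf J)|\le0.1$ for all $T$ with these data. We list the data sets with $v(\mathbf J)\ge1/2$.

*Step 2: the choice of $r$ and $\theta$.* Let $T$ satisfy the conditions for any $\mathbf J$. The function $G_T(z)=czX^{-1}T(z)$ has the form (2.4), with $C_j=-a_jX^{-1}Y_j$ and

$$\Delta(z)=X^{-1}\Big(\sum_jY_j+\sum_k\frac{zZ_k}{z-\zeta_k}+cz(zI-B_0)\Big).$$

We have $\|C_j\|\le(1+\kappa)\beta_j$. On $\Omega$ we also have $\|\Delta\|\le2(\kappa/50+12/(R_0-2)+\kappa/50)\le\kappa$. Hence $G_T$ is admissible, and $T$ has exactly $dn$ eigenvalues in $\Omega$, namely those of $G_T$.

Near $\zeta_k$, the least singular value of $Z_k/(z-\zeta_k)$ is at least $g_k/(3|z-\zeta_k|)$. The other terms of (2.6) are bounded there, independently of $\Lambda$. So all eigenvalues keep an effective positive distance from every $\zeta_k$. Moreover, $\psi(z)\to0$ as $z\to\infty$. There is thus an effective rational $\Gamma\ge1$, independent of $\Lambda$, with $|\psi(\lambda)|\le\Gamma$ for every eigenvalue.

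Choose a rational $r>R_0$ such that $|\psi(z)|\le1/(10(M+2))$ for $|z|\ge r$. Take $\Lambda_0\ge r$, and put

$$\eta=\frac1{10\Gamma(M+2)},\qquad\theta=(M+2)(1-\eta).$$

Suppose that $T$ has at least $\theta n$ eigenvalues of modulus at least $r$. These contribute at most $0.1$ in absolute value to $\Psi(T)$. At most $(M+2)\eta n$ other eigenvalues lie outside $\Omega$, and they also contribute at most $0.1$. Applying Lemma 2.10 to the eigenvalues in $\Omega$, we obtain

$$|\Psi(T)-\phi[G_T]|\le0.3.\tag{2.7}$$

If $\mathcal M$ does not halt, (2.7) gives $\Psi(T)\le0.3$. But listed data force $\Psi(T)\ge0.4$. This proves (2).

*Step 3: $\mathcal M$ halts.* Let $G(z)=I-\sum C_j/(z-a_j)$, with the $C_j$ of Theorem 2.9(3). Apply Lemma 2.12 to the matrices $G(\zeta_k)$. Replace $G$ by the corresponding tensor product with an identity matrix, written in the basis of the lemma, and call its size $n$. The value $\phi[G]$ is unchanged.

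Put $\sigma_k=|\det G(\zeta_k)|^{1/n}$ and $N_k=\sigma_kL_k^{-1}$. Then $0.99\le\sigma_k\le1.01$, $\|N_k\|\le2$ and $N_kG(\zeta_k)=\sigma_kW_k$. Let

$$s(z)=\frac{(1-z/\Lambda)^{M+2}}{p(z)}=c\,\frac{(z-\Lambda)^{M+2}}{\prod_k(z-\zeta_k)},$$

and let $\gamma_k$ be the residue of $s$ at $\zeta_k$. Define

$$Q(z)=s(z)I+\sum_k\frac{\gamma_kz}{\zeta_k(z-\zeta_k)}(N_k-I),\qquad T(z)=\frac{Q(z)G(z)}{cz}.$$

Take $\Lambda_0$ so large that $|(1-z/\Lambda)^{M+2}-1|\le1/R_0$ for $|z|\le R_0$. Then $|\gamma_k/\zeta_k|$ lies between $0.99g_k$ and $1.01g_k$. The identity

$$\frac1{p(z)}=1+\sum_k\frac z{\zeta_kp'(\zeta_k)(z-\zeta_k)}$$

and the bound $\sum g_k<2$ give $\|Q(z)-I\|\le20/R_0\le\kappa/100$ for $|z|\le2$.

The poles of $T$ are at most simple, and its expansion at infinity shows that it has the form (1.1). In the notation of (2.6),

$$B_0=\Big((M+2)\Lambda-\sum_k\zeta_k\Big)I+\sum_jC_j,\qquad X=G(0),$$

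$$Y_j=-\frac{Q(a_j)C_j}{a_j},\qquad Z_k=\frac{\gamma_k\sigma_k}{\zeta_k}W_k.$$

For $\Lambda_0$ large enough, $B_0$, $X$ and the $Y_j$ satisfy the conditions of Step 1. Each $Z_k$ is a unitary matrix multiplied by a number of modulus in $[g_k/2,2g_k]$. So $T$ satisfies the conditions for some $\mathbf J$.

The matrix $Q$ is lower triangular, and at least $(1-\eta)n$ of its diagonal entries equal $s(z)$. Hence $\Lambda$ is an eigenvalue of $T$ of multiplicity at least $\theta n$. Since $Q$ is invertible on $\Omega$, we have $\phi[G_T]=\phi[G]\ge1$. Now (2.7) gives $\Psi(T)\ge0.7$, so $v(\mathbf J)\ge0.6$ and this data set is listed. This proves (1). ∎

## 3 Comparison of bounds

We now compare the optimal bounds with everything that an effective method can produce. By a *method* we mean an algorithm that prints, for each input, a finite or infinite sequence of valid rational bounds. It may combine any number of known inequalities and refine them for ever. It may also search through all proofs in a sound, effectively axiomatized theory.

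**Theorem 3.1.**

1. *Let $C$ be a computable function of the poles and of $\theta$, with positive rational values. For every method of bounding $R_\theta$ from above, there are $\mathcal D$, $\theta$ and $r>0$ such that $R_\theta(\mathcal D)\le r$, while every printed bound is at least $Cr$.*
2. *For every method of bounding $\rho^-$ from below, there are unitary data for which the printed bounds stay a positive distance from $\rho^-$. The same holds for upper bounds on $R_k$, for some unitary data and some integer $k$.*

*Proof.* For (1), apply Theorem 2.13 with $\Lambda=\max(\Lambda_0,Cr)$. Run the method in parallel on the listed data sets. Stop when it has printed a bound smaller than $Cr$ for each of them. If $\mathcal M$ halts, this never happens, because the bounds are valid. If (1) were false, it would happen whenever $\mathcal M$ does not halt. Running $\mathcal M$ at the same time would then decide the halting problem.

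For (2), argue in the same way with Theorem 2.11. Wait for a lower bound larger than $R$ on every member of $\mathcal L_+$, or for an upper bound smaller than $R$ on every member of $\mathcal L_-$. ∎

In particular, no algorithm returns a number $y$ with $R_\theta/C_0\le y\le C_0R_\theta$ for all inputs. Otherwise $C_0y$ would be a valid upper bound, contradicting (1) with $C=2C_0^2$.

**Remark 3.2.**

1. For a fixed size $n$, the existence of $T\in\mathcal T(\mathcal D)$ with spectral radius at most $R$ is decidable by [12]. Theorem 2.11 therefore shows that, for unitary data, the smallest size of such a $T$, when one exists, is not bounded by any computable function of the poles and $R$.
2. Our constructions use an unbounded number of closely clustered poles. They do not decide what happens for a fixed $m$.
3. The arbitrary factor in Theorem 3.1(1) uses lower bounds on some singular values and a non-integer $\theta$. For unitary and contractive data we have proved uncomputability, but no constant-factor gap.

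## 4 Examples

The first example illustrates Theorem 2.2. The second shows that its reduction to scalars fails for $\rho^-$ with only two poles. Both can be checked by hand.

**Example 4.1.** The second numerical example of [1] has the single pole $2$. The singular values of $B_0$ lie in $[1,2]$, and those of $B_1$ lie in $[0,1]$. By Theorem 2.2, the possible eigenvalues for these data are the point $2$ and the solutions of

$$|z|\le2+\frac1{|z-2|},\qquad1\le|z|+\frac1{|z-2|}.$$

Their largest modulus is $3$ and their smallest is $(3-\sqrt5)/2$. So the bounds reported in [1] as $3.00$ and $0.38$ are the best possible for these data.

**Example 4.2.** Take the poles $\pm5$, with $\|B_0\|\le9$ and $\|B_1\|,\|B_2\|\le2.7$. By (2.1),

$$\prod_{j=1}^{3n}|5-\lambda_j|\le27^n,\qquad\prod_{j=1}^{3n}|5+\lambda_j|\le27^n.\tag{4.1}$$

Some eigenvalue therefore satisfies $|25-\lambda^2|\le9$, and so $\rho^-\ge4$. Now put $v(z)=27/(z^2-25)$ and $e_\pm=(9\pm\sqrt{73})/2$, and let

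$$T(z)=\begin{bmatrix}z&v(z)+e_+\\-v(z)-e_-&z\end{bmatrix}.$$

This matrix satisfies the norm bounds, and $\det T(z)=(z^2-16)^3/(z^2-25)^2$. Hence $\rho^-=4$.

No scalar function attains this value. If $n=1$ and all $|\lambda_j|\le4$, then (4.1) forces every $\lambda_j$ to be $\pm4$, with equality in both products. But $\prod|5-\lambda_j|$ is then a power of $9$, and cannot equal $27$.
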